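# The Choice of Generalized Inverse in Stein Estimation with a Singular Sample Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p$-variate normal mean is estimated under quadratic loss weighted by the Moore–Penrose inverse of an unknown covariance matrix of rank $r$. A singular Wishart matrix $S$ with $n$ degrees of freedom is available, and $k=\min(n,r)\ge3$. The James–Stein type estimator based on the Moore–Penrose inverse of $S$ is known to be minimax for shrinkage constants up to $2(k-2)/(|n-r|+3)$. We ask what happens for other symmetric reflexive generalized inverses $S^-$ that are homogeneous of degree $-1$. Minimaxity always holds up to $2(k-2)/(nr+2)$. Under a boundedness condition, the whole Moore–Penrose interval is retained if and only if $SS^-$ is almost surely determined by the column space of $S$. The inverse obtained by standardizing the variables never retains that interval. Its threshold tends to $2(k-2)/(nr+2)$ as $p\to\infty$ with $n$ and $r$ fixed, so the general bound is the best one that does not involve $p$. An inverse based on Tyler's scaling retains the whole interval and gives estimators that are equivariant under changes in the units and the order of the variables.

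*AMS 2020 subject classifications:* Primary 62C20; secondary 62J07, 15A09.

*Key words and phrases:* Generalized inverse, James–Stein estimator, minimaxity, singular normal distribution, standardization, Tyler's M-estimator.

## 1 Introduction

Variables measured in different units are commonly standardized before analysis. If the sample covariance matrix is nonsingular, this has no effect on the James–Stein estimator. If it is singular, standardizing replaces its Moore–Penrose inverse by another generalized inverse. This paper studies how the choice of inverse affects minimaxity.

Chételat and Wells (2012) extended the estimators of James and Stein (1961) and Baranchik (1970) to dimensions exceeding the sample size. Foroushani and Nkurunziza (2023) pointed out an error in their integrability argument. Tsukuma and Kubokawa (2014) allowed the population covariance matrix to be singular and obtained one risk formula for all orderings of dimension, rank and sample size. These results all use the Moore–Penrose inverse. Chételat and Wells mention, as a shortcoming, that the estimators are only orthogonally equivariant. Tsukuma and Kubokawa remark that other generalized inverses could be used, but do not study their risks.

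We work in the model of Tsukuma and Kubokawa (2014). Let

$$X=\theta+BZ_0,\qquad Y=ZB^t,\qquad S=Y^tY=BWB^t,\qquad W=Z^tZ. \tag{1.1}$$

The entries of the $r$-vector $Z_0$ and of the $n\times r$ matrix $Z$ are independent standard normal variables. The vector $\theta\in\mathbb R^p$ and the $p\times r$ matrix $B$ of rank $r$ are unknown, and $\Sigma=BB^t$. Put

$$k=\min(n,r),\qquad m=|n-r|+1 .$$

Throughout the paper $3\le k<p$, so that $S$ is singular with rank $k$. Writing $A^+$ for the Moore–Penrose inverse of $A$, the loss is

$$(\delta-\theta)^t\Sigma^+(\delta-\theta)=\|B^+(\delta-\theta)\|^2. \tag{1.2}$$

The estimator $X$ has constant risk $r$, and it is minimax even when $B$ is known. Hence $\delta$ is minimax exactly when its risk $R(\delta)$ never exceeds $r$.

For a generalized inverse $S^-$, consider

$$\delta_\phi=X-\frac{\phi(F)}{F}SS^-X,\qquad F=X^tS^-X, \tag{1.3}$$

where $\phi$ is bounded and Lipschitz. We write $\delta_a$ when $\phi$ is a constant $a$. We allow every measurable, symmetric, reflexive choice of $S^-$ that is homogeneous of degree $-1$. Each choice has an index $\kappa$ such that

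$$\delta_a\text{ is minimax}\iff 0\le a\le 2(k-2)/\kappa. \tag{1.4}$$

The known result is that $\kappa=m+2$ for $S^+$, with best constant $a_0=(k-2)/(m+2)$. We prove the following.

1. Every choice has $\kappa\le nr+2$.
2. Suppose that $SS^-$ is bounded on each set of matrices with a common column space. Then $\kappa\ge m+2$, with equality if and only if $SS^-$ is almost surely a function of the column space.
3. The standardized inverse has $\kappa\ge n+r+1$, and $\kappa\to nr+2$ as $p\to\infty$ with $n,r$ fixed. With this inverse, $\delta_{a_0}$ is not minimax if $\max(n,r)<3k-5$. This includes models with nonsingular $\Sigma$.
4. There is a choice with $\kappa=m+2$ for which (1.3) is equivariant under rescaling and permuting the variables.

The reason for the third result is that standardization makes the shrinkage target depend on $S$. Targets depending on $X$ are known to be dangerous (Perlman and Chaudhuri (2012)). Here the harm comes instead from dependence between the target and the covariance estimate.

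Section 2 collects facts on generalized inverses and risks. The first two results are proved in Section 3, and the last two in Section 4. Section 5 discusses the scope of the results.

## 2 Shrinkage with a Generalized Inverse

### 2.1 Generalized inverses and their projections

Let $\mathcal C(A)$ be the column space of $A$, and let $e_i$ be the $i$th coordinate vector.

**Definition 2.1** *A* selection *is a Borel map $S\mapsto S^-$, defined on the $p\times p$ positive semi-definite matrices of rank $k$, such that $S^-$ is symmetric and*

$$SS^-S=S,\qquad S^-SS^-=S^-,\qquad (cS)^-=c^{-1}S^-\quad(c>0).$$

*It is* regular *if $\Pi=\Pi(S)=SS^-$ is bounded on each set of matrices with a common column space.*

The matrix $\Pi$ is a possibly oblique projection onto $\mathcal C(S)$, and $\Pi(cS)=\Pi(S)$. It determines the inverse through $S^-=\Pi^tS^+\Pi$.

For a positive definite $D=\mathrm{diag}(d_1,\dots,d_p)$, define the weighted inverse

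$$S_D^-=D^{-1/2}(D^{-1/2}SD^{-1/2})^+D^{-1/2}.$$

If the columns of the $p\times k$ matrix $H$ span $\mathcal C(S)$, then

$$SS_D^-=H(H^tD^{-1}H)^{-1}H^tD^{-1}. \tag{2.1}$$

The *standardized inverse* is $S_D^-$ with $d_j=S_{jj}$, where a zero diagonal entry is replaced by one. With this selection, (1.3) amounts to standardizing the variables, applying the Moore–Penrose estimator, and restoring the original units.

For $J\subset\{1,\dots,p\}$, let $H_J$ consist of the rows of $H$ indexed by $J$. Let $\mathcal J$ be the family of $k$-element sets with $|H_J|\ne0$. For $J\in\mathcal J$ put $\Pi_Jx=HH_J^{-1}x_J$. Both $\mathcal J$ and $\Pi_J$ depend only on $\mathcal C(S)$. The next formula is classical; see Ben-Tal and Teboulle (1990).

**Lemma 2.1** *We have $SS_D^-=\sum_{J\in\mathcal J}w_J\Pi_J$, where the $w_J$ sum to one and are proportional to $|H_J|^2\prod_{j\in J}d_j^{-1}$. In particular, every selection of the form $S^-_{D(S)}$ is regular.*

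**Proof.** Solve $H^tD^{-1}Hv=H^tD^{-1}x$ by Cramer's rule, and expand the numerator and denominator by the Cauchy–Binet formula. □

### 2.2 Risk properties

Put $P=WW^+$, $\tau=\mathrm{tr}\,W$, $Q=B^+\Pi B$ and $V=B^+\Pi X$. Then $V\in\mathcal C(W)$, and $Q$ is a projection onto $\mathcal C(W)$. With $x=S^-X$ we have $V=WB^tx$ and $F=x^tSx$. Therefore

$$F=V^tW^+V,\qquad \|V\|^2\le\tau F. \tag{2.2}$$

Moreover,

$$V=V_0+PZ_0,\qquad V_0=B^+\Pi\theta+Q(I_r-P)Z_0. \tag{2.3}$$

Given $(W,V_0)$, the vector $V$ is thus normal on the $k$-dimensional space $\mathcal C(W)$, with mean $V_0$ and identity covariance.

**Lemma 2.2** *The variables $1/F$ and $\|V\|^2/F^2$ are bounded in $L^{5/4}$ by a constant depending only on $n$ and $r$.*

**Proof.** By (2.2), both are at most $(\tau+\tau^2)\|V\|^{-2}$. By (2.3),
$$E[\|V\|^{-5/2}\mid W]\le E[(\chi_k^2)^{-5/4}],$$
which is finite because $k\ge3$. □

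**Proposition 2.1** *For every selection, the risk difference $\Delta=R(\delta_\phi)-r$ is*

$$\Delta=E\Big[\frac{\phi^2(F)\|V\|^2}{F^2}-2(k-2)\frac{\phi(F)}F-4\phi'(F)\Big]. \tag{2.4}$$

**Proof.** The loss is $\|Z_0-\phi(F)V/F\|^2$, and $Z_0^tV=(V-V_0)^tV$. On $\mathcal C(W)$, the divergence of $\phi(F)V/F$ is $(k-2)\phi(F)/F+2\phi'(F)$. Apply the identity of Stein (1981) conditionally on $(W,V_0)$. Lemma 2.2 gives the required integrability. □

Define

$$\alpha(\theta,B)=E[\|V\|^2/F^2],\qquad \beta(\theta,B)=E[1/F],\qquad \kappa=\sup_{\theta,B}\frac{\alpha}{\beta}.$$

For $\delta_a$, formula (2.4) becomes $\Delta=a^2\alpha-2(k-2)a\beta$. This proves (1.4).

The following lemma connects models of different ranks.

**Lemma 2.3** *Let $n\le r_1<r$, and let $(B_1,B_2)$ be a $p\times r$ matrix of rank $r$, where $B_1$ has $r_1$ columns. For $\eta\ge0$, let $X_\eta,Y_\eta,S_\eta$ be given by (1.1) with $B^{(\eta)}=(B_1,\eta B_2)$. If $\Pi(S_\eta)\to\Pi(S_0)$ in probability along a sequence $\eta\downarrow0$, then along that sequence*

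$$\alpha(\theta,B^{(\eta)})\to\alpha(\theta,B_1)+(r-r_1)\beta(\theta,B_1),\qquad \beta(\theta,B^{(\eta)})\to\beta(\theta,B_1).$$

**Proof.** Each $Y_\eta$ has rank $n$ almost surely. Write $\Pi(S_\eta)X_\eta=Y_\eta^tu_\eta$. Then $u_\eta\to u_0$ in probability, and for $\eta>0$ we have $V=Z^tu_\eta$ and $F=\|u_\eta\|^2$. Partition $Z=(Z_1,Z_2)$ conformably. Then
$$\|Z^tu_0\|^2=\|Z_1^tu_0\|^2+\|Z_2^tu_0\|^2.$$
Since $Z_2$ is independent of $u_0$, the last term has conditional mean $(r-r_1)\|u_0\|^2$. Lemma 2.2 allows passage to the limit in the expectations. □

## 3 Conditions for Minimaxity

For $\nu>0$, put

$$\widehat\Delta_\nu(F)=\frac{\{(\nu+2)\phi(F)-2(k-2)\}\phi(F)}{F}-4\phi'(F)\{\phi(F)+1\}.$$

Tsukuma and Kubokawa (2014, Proposition 5.2) showed that $\Delta=E[\widehat\Delta_m(F)]$ for the Moore–Penrose inverse.

**Theorem 3.1** *For every selection, $\Delta\le E[\widehat\Delta_{nr}(F)]$. In particular, $\delta_\phi$ is minimax if $\phi$ is nondecreasing and*

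$$0\le\phi\le\frac{2(k-2)}{nr+2}.$$

**Theorem 3.2** *For a regular selection, the following are equivalent.*

(1) *The estimator $\delta_a$ is minimax for $a=2(k-2)/(m+2)$.*

(2) *For every $B$, the matrix $SS^-$ is almost surely equal to a function of $\mathcal C(S)$.*

(3) *$\Delta=E[\widehat\Delta_m(F)]$ for all $\phi$, $\theta$ and $B$.*

**Corollary 3.1** *A regular selection satisfies $m+2\le\kappa\le nr+2$. The first inequality is an equality exactly when* (2) *holds.*

When $r\le n$, condition (2) says that $SS^-$ is nonrandom. For the Moore–Penrose inverse this is the identity $SS^+=\Sigma\Sigma^+$, on which Tsukuma and Kubokawa base their analysis. Among regular selections, an identity of this kind is therefore necessary for their minimaxity result.

The proofs use two lemmas. The first collects standard facts, and the second is the main step toward necessity.

**Lemma 3.1** (i) *If $T\sim\chi^2_\nu$ is independent of $TF$, then*
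$$E[T\phi^2(F)/F]=E[(\nu+2)\phi^2(F)/F-4\phi(F)\phi'(F)].$$

(ii) *If $U\in\mathcal C(W)$ is an almost surely nonzero function of $(P,Z_0)$, then $\|U\|^2/U^tW^+U$ is distributed as $\chi^2_m$ independently of $U$.*

**Proof.** Part (i) follows from the identity $E[Tg(T)]=E[\nu g(T)+2Tg'(T)]$, applied given $TF$.

For $r\le n$, part (ii) is Theorem 3.2.12 of Muirhead (1982). For $r>n$, write $Z=(ZZ^t)^{1/2}O^t$. The $r\times n$ matrix $O$ has orthonormal columns and is independent of $ZZ^t\sim\mathcal W_n(r,I_n)$. Since $P=OO^t$ and $W^+=O(ZZ^t)^{-1}O^t$, the same theorem applies given $(O,Z_0)$. □

**Lemma 3.2** *Let $\nu\ge k\ge3$ be integers. Let $f$ be a bounded Borel map from the positive definite $k\times k$ matrices to $\mathbb R^k$, with $f(cW)=f(W)$ for $c>0$. Put*

$$h_\Omega(y,W)=\frac{y^t\Omega^{-1}y}{(y^tW^{-1}y)^2}-\frac{\nu-k+3}{y^tW^{-1}y}.$$

*Suppose that, for independent $U\sim\mathcal N_k(\xi,\Omega)$ and $W\sim\mathcal W_k(\nu,\Omega)$,*

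$$E[h_\Omega(U+\varepsilon f(W),W)]\le0 \tag{3.1}$$

*for all $\xi\in\mathbb R^k$, $\varepsilon\in\mathbb R$ and positive definite $\Omega$. Then $f$ is constant almost everywhere.*

**Proof.** Put $K=\Omega^{-1}$ and $\lambda=1/y^tW^{-1}y$.

*Step (1): a first-order condition.* For fixed $y\neq0$, we have $\lambda y^tKy\sim\chi^2_{\nu-k+1}$. Hence $E[h_\Omega(y,W)]=0$ and $E|h_\Omega(y,W)|\le C_\Omega\|y\|^{-2}$.

Let $N_\Omega$ be the density of $\mathcal N_k(0,\Omega)$. The left side of (3.1) equals

$$\int E[h_\Omega(y,W)N_\Omega(y-\xi-\varepsilon f(W))]\,dy. \tag{3.2}$$

It vanishes at $\varepsilon=0$, so it has a maximum there. Since $f$ is bounded, we may differentiate under the integral. With $G(y)=E[h_\Omega(y,W)f(W)]$, this gives
$$\int G(y)^t\nabla N_\Omega(y-\xi)\,dy=0\qquad\text{for all }\xi.$$
The field $G$ is a tempered distribution, and the Fourier transform of $N_\Omega$ has no zeros. Thus $\mathrm{div}\,G=0$ in the sense of distributions.

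Direct differentiation gives

$$\tfrac12\nabla_yh_\Omega=\lambda^2Ky+\{(\nu-k+3)\lambda^2-2\lambda^3y^tKy\}W^{-1}y. \tag{3.3}$$

Each term is integrable. To see this, take $\Omega=I_k$ and $y=e_1$, and partition $W$ after its first row and column. The vector $\lambda W^{-1}y$ has blocks $1$ and $-W_{22}^{-1}W_{21}$. It is independent of $\lambda$, and its nonconstant entries are multiples of Student variables with $\nu-k+2\ge2$ degrees of freedom. A linear change of variables now gives $E\|\nabla_yh_\Omega\|\le C_\Omega\|y\|^{-3}$ in general.

By Fubini's theorem,

$$E[f(W)^t\nabla_yh_\Omega(y,W)]=0 \tag{3.4}$$

for almost every $y$. Using a countable dense set of $K$ and continuity of Laplace transforms, we find that for almost every $y$, (3.4) holds for all $K$.

*Step (2): a differential equation.* Fix such a $y$. Let $\partial_A$ denote the distributional derivative in $W$ along a symmetric matrix $A$. Put $A_i=(e_iy^t+ye_i^t)/2$, and let $\rho=|W|^{(\nu-k-1)/2}$ on the positive definite cone and $\rho=0$ elsewhere.

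The Wishart density is proportional to $\rho\,e^{-\mathrm{tr}KW/2}$. Multiplying a Laplace transform with this kernel by $\mathrm{tr}\,KA$ corresponds to applying $2\partial_A$. By (3.3), (3.4) and uniqueness of Laplace transforms of distributions,

$$2\sum_i\partial_{A_i}(\lambda^2\rho f_i)+(\nu-k+3)\lambda^2\rho\,y^tW^{-1}f-4\partial_{yy^t}(\lambda^3\rho\,y^tW^{-1}f)=0 .$$

Restrict this identity to the open cone and expand by the product rule. Every constant $f$ satisfies the hypothesis of the lemma, so the terms without derivatives of $f$ cancel. What remains is

$$(y^tW^{-1}y)\,\ell(y)=2y^tW^{-1}\partial_{yy^t}f,\qquad \ell(y)=\sum_i\partial_{A_i}f_i. \tag{3.5}$$

Both sides are cubic polynomials in $y$ with distributions as coefficients. Hence (3.5) holds identically in $y$.

*Step (3): solving the equation.* Apply $\sum_{i,j}W_{ij}\,\partial^2/\partial y_i\partial y_j$ to (3.5). Since $\ell$ is linear in $y$, we get

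$$(2k+4)\ell(y)=8\ell(y)+4y^tW^{-1}\mathcal Ef,$$

where $\mathcal E$ is the Euler operator in $W$. Homogeneity gives $\mathcal Ef=0$. As $k\ge3$, it follows that $\ell=0$, and then $y^tW^{-1}\partial_{yy^t}f=0$.

Substitute $y=Wx$ in this polynomial identity, and put $\tilde f(W)=f(W^{-1})$. Inversion carries the vector field $Wxx^tW$ to the constant field $-xx^t$. Thus

$$\partial_{xx^t}(x^t\tilde f)=0\qquad\text{for every }x\in\mathbb R^k .$$

If $x_1,\dots,x_k$ is a basis, the operator $\partial_{x_1x_1^t}\cdots\partial_{x_kx_k^t}$ annihilates each $x_i^t\tilde f$, and hence annihilates $\tilde f$. By continuity the same is true for arbitrary $x_1,\dots,x_k$. The matrices $xx^t$ span the symmetric matrices, so all derivatives of $\tilde f$ of order $k$ vanish. Therefore $\tilde f$ agrees almost everywhere with a polynomial. This polynomial is homogeneous of degree zero, so it is constant. □

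**Proof of Theorem 3.1.** The variable $\tau\sim\chi^2_{nr}$ is independent of $(W/\tau,Z_0)$. By homogeneity of the selection, $V$ and $\tau F$ are functions of this pair. By (2.2), the first term in (2.4) is at most $\tau\phi^2(F)/F$. Apply Lemma 3.1(i) with $T=\tau$. □

**Proof of Theorem 3.2.** Under (2), $V$ is a function of $(P,Z_0)$. Lemma 3.1 with $T=\|V\|^2/F$ turns (2.4) into (3). Taking $\phi$ constant shows that (3) implies (1).

Now assume (1), which says that $\alpha\le(m+2)\beta$ at every parameter. Fix $B$ and a coordinate vector $\vartheta\in\mathbb R^p$.

Suppose first that $r\le n$, and put $f(W)=B^+\Pi(BWB^t)\vartheta$. At the parameter $(B\xi+\varepsilon\vartheta,\,B\Omega^{1/2})$, the quantity $\alpha-(m+2)\beta$ is the left side of (3.1) with $\nu=n$. By regularity and Lemma 3.2, $f$ is constant almost everywhere. Varying $\vartheta$ proves (2).

Suppose next that $r>n$. Let $(C,C')$ be an independent $r\times r$ matrix of standard normal entries, where $C$ has $n$ columns. For fixed $(\xi,\Omega,\varepsilon)$ in dimension $n$, take

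$$\theta=BC\xi+\varepsilon\vartheta,\qquad B^{(\eta)}=(BC\Omega^{1/2},\ \eta BC').$$

Then $\Pi(S_\eta)$ is a fixed Borel function of $Z_1\Omega^{1/2}C^t+\eta Z_2C'^t$. The first summand has a density on $\mathbb R^{n\times r}$ and is independent of the second. Since translation is continuous in measure, $\Pi(S_\eta)\to\Pi(S_0)$ in probability. The convergence is almost sure along a subsequence.

Lemma 2.3 therefore applies for almost every $(C,C')$. As $m+2=r-n+3$, it gives

$$\alpha(\theta,BC\Omega^{1/2})\le3\beta(\theta,BC\Omega^{1/2}).$$

This is (3.1) with $\nu=k=n$ and $f(W)=(BC)^+\Pi(BCWC^tB^t)\vartheta$. For almost every $C$ it holds on a countable dense set of $(\xi,\Omega,\varepsilon)$. It then holds everywhere, because (3.2) is continuous in these parameters.

By Lemma 3.2, for almost every $C$ the map $W'\mapsto\Pi(BCW'C^tB^t)$ is constant almost everywhere. This property depends only on $\mathcal C(C)$, so it holds for almost every $n$-dimensional subspace of $\mathbb R^r$. In (1.1), the subspace $\mathcal C(W)$ is uniformly distributed. Given this subspace, the restriction of $W$ to it has a density. Hence the conditional distribution of $\Pi$ given $\mathcal C(W)$ is degenerate, which is (2). □

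## 4 Standardization and a Unit-Free Minimax Estimator

### 4.1 The standardized inverse

In this subsection $S^-$ is the standardized inverse, and its index is denoted by $\kappa_{\rm st}(n,r,p)$.

**Theorem 4.1** *Whenever $3\le k<p$, we have $\kappa_{\rm st}(n,r,p)\ge n+r+1$. In particular, $\delta_{a_0}$ is not minimax if $\max(n,r)<3k-5$.*

**Theorem 4.2** *Let $k\to\infty$ and $\max(n,r)/k\to c\in(1,3)$, with any $p\ge r$ such that $p>k$. Then*

$$\liminf\ \frac1k\Big\{\sup_{\theta,B}R(\delta_{a_0})-r\Big\}\ge\frac{(3-c)^2}{8(c-1)}.$$

**Theorem 4.3** *For fixed $n,r\ge3$,*
$$\lim_{p\to\infty}\kappa_{\rm st}(n,r,p)=nr+2.$$

Taking $c$ close to one in Theorem 4.2 shows that the risk can exceed that of $X$ by an arbitrarily large factor, even when $r=p$. Theorem 4.3 shows that the bound in Theorem 3.1 cannot be raised uniformly in $p$. Since $nr+2>2(m+2)$, it also shows that $\delta_{a_0}$ fails to be minimax for every pair $n,r\ge3$ once $p$ is large enough.

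The first two theorems come from one example. It has $p-1$ strongly correlated errors, and the last error is their average.

**Lemma 4.1** *Let $p>r$. Choose $x_1,\dots,x_{p-1}\in\mathbb R^{r-1}$ with $\sum x_j=0$ and $\sum x_jx_j^t=I_{r-1}$, and put $x_p=0$. Let $B$ have rows $b_j^t=(1,\varepsilon x_j^t)$, and let $\theta=(\mu/2)(1,\dots,1,p+1)^t$. As $\varepsilon\downarrow0$, almost surely*

$$V\to V_*=\mu w+U,\qquad w=\frac{We_1}{W_{11}},\qquad U=PZ_0+\frac{e_1^t(I_r-P)Z_0}{P_{11}}Pe_1 .$$

**Proof.** Fix $W$. The weights $d_j=b_j^tWb_j$ satisfy $d_j/W_{11}=2b_j^tw-1+O(\varepsilon^2)$. With $q=(-1,\dots,-1,p-1)^t$, it follows that

$$\theta=\mu Bw+\frac{\mu}{2W_{11}}Dq+O(\varepsilon^2).$$

We have $\Pi Bw=Bw$. Since $B^tq=0$, formula (2.1) gives $\Pi Dq=0$. Also $B^tB=\mathrm{diag}(p,\varepsilon^2I_{r-1})$, so $B^+=O(1/\varepsilon)$. The operator norm of $\Pi$ is at most $(\max d_j/\min d_j)^{1/2}$, which tends to one. Hence $B^+\Pi\theta\to\mu w$.

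The vector $QZ_0$ minimizes $\|D^{-1/2}B(v-Z_0)\|^2$ over $v\in\mathcal C(W)$. After multiplication by $W_{11}/\varepsilon^2$, this criterion is

$$\{1+O(\varepsilon)\}\Big\{\frac p{\varepsilon^2}(v_1-Z_{01})^2+\sum_{i\ge2}(v_i-Z_{0i})^2\Big\},$$

uniformly in $v$. Now $U$ is the unique point nearest to $Z_0$ in $\{v\in\mathcal C(W):v_1=Z_{01}\}$. Comparison with $v=U$ shows that the minimizers stay bounded and that their only limit point is $U$. □

Put $F_*=V_*^tW^+V_*$. By Lemma 2.2, $\alpha$ and $\beta$ converge in this example to $E[\|V_*\|^2/F_*^2]$ and $E[1/F_*]$. The $L^{5/4}$ bounds pass to the limit by Fatou's lemma.

**Proof of Theorem 4.1.** Let $p>r$. Since $w^tW^+w=1/W_{11}$, as $\mu\to\infty$ we have

$$\frac{\mu^2}{F_*}\to W_{11},\qquad \frac{\mu^2\|V_*\|^2}{F_*^2}\to\|We_1\|^2 .$$

The first coordinate of $V_*$ is $\mu+Z_{01}$. On the event $|Z_{01}|\le\mu/2$, both variables on the left are therefore at most $4(\tau+\tau^2)$. The complementary event has probability at most $2e^{-\mu^2/8}$, and its contribution tends to zero by Hölder's inequality. The expectations thus converge to
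$$E[W_{11}]=n,\qquad E\|We_1\|^2=n(n+r+1).$$
This proves the bound for $p>r$.

If $p=r$, then $r-1\ge n$. Use the example with rank $r-1$ and apply Lemma 2.3, which raises the limiting ratio $\alpha/\beta$ by one. The lemma applies because $\Pi$ is continuous on matrices of rank $n$ with positive diagonal.

Finally, $n+r+1>2(m+2)$ is equivalent to $\max(n,r)<3k-5$. □

**Proof of Theorem 4.2.** Let $p>r$, and take $\mu^2=xnk/m$ for a fixed $x>0$.

Since $P_{11}$ is bounded away from zero in probability, $\|U-PZ_0\|=O_P(1)$. Hence $\|U\|^2/k$ and $Z_0^tU/k$ tend to one in probability, and Lemma 3.1(ii) gives $(m/k)U^tW^+U\to1$. Moreover,

$$\|w\|^2=\frac{n+r}n+o_P(1),\qquad w^tZ_0=O_P(1),\qquad w^tU=O_P(1),$$

and

$$F_*=\frac{\mu^2+2\mu Z_{01}}{W_{11}}+U^tW^+U.$$

It follows that, in probability,

$$\frac{a_0}{F_*}\to\frac1{1+x},\qquad \frac{Z_0^tV_*}k\to1,\qquad \frac{\|V_*\|^2}k\to1+x\frac{c+1}{c-1}.$$

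For $x=(1+c)/(3-c)$, these limits give

$$\frac1k\Big\{\Big\|Z_0-\frac{a_0}{F_*}V_*\Big\|^2-r\Big\}\to\frac{(3-c)^2}{8(c-1)}.$$

The left side is at least $-r/k$, which is bounded, so Fatou's lemma gives the result.

If $p=r$, run the same argument with rank $r-1$ and the same constant $a_0$. By Lemma 2.3, passing to rank $r$ does not reduce the supremum of $\Delta$. □

The bound in Theorem 3.1 is nearly attained when $W$ is close to rank one and $V$ lies along its leading eigenvector. To prove Theorem 4.3, we construct means for which the shrinkage target is far away unless $W/\tau$ is near a prescribed matrix. That event then determines the sign of $\Delta$.

**Proof of Theorem 4.3.** Fix $0<\kappa_0<nr+2$. By Theorem 3.1, it suffices to find a parameter with $\alpha>\kappa_0\beta$ for every large $p$.

Put $\omega=W/\tau$. Regard $P$, $Q$ and $M=B^+\Pi$ as functions of $\omega$. For $v\in\mathcal C(\omega)$ define

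$$g(\omega,v)=E\Big[\frac{(nr+2)\|y\|^2}{(y^t\omega^+y)^2}-\frac{\kappa_0}{y^t\omega^+y}\Big],\qquad y=v+PZ_0,$$

where the expectation is over $Z_0$. Integrating out $\tau$ and using (2.3), we obtain

$$\alpha-\kappa_0\beta=nr\,E[g(\omega,\,M\theta+(Q-P)Z_0)]. \tag{4.1}$$

The integrand defining $g$ is at most $(nr+2)/\|y\|^2$ in absolute value. Hence $|g(\omega,v)|\le C/(1+\|v\|^2)$. By uniform integrability, $g$ is continuous as $\omega$ ranges over positive semi-definite matrices of rank $k$ and trace one.

Choose such a matrix $\omega_0$ with largest eigenvalue $l>\kappa_0/(nr+2)$. As $v\to\infty$ along a corresponding eigenvector,
$$\|v\|^2g(\omega_0,v)\to(nr+2)l^2-\kappa_0l>0.$$
We may therefore fix $\xi\in\mathcal C(\omega_0)$ with $g(\omega_0,\xi)>0$.

*Step (1): averaging along rays.* For $0<\gamma<1$ and a unit vector $e\in\mathcal C(\omega)$, put

$$\Psi(\omega,v,e)=\gamma\int_0^\infty g(\omega,v+se)s^{\gamma-1}\,ds .$$

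The part with $s>1$ is at most $C\pi\gamma$ in absolute value. The function $\Psi$ is bounded and continuous. As $\gamma\to0$, the probability measure $\gamma s^{\gamma-1}ds$ on $(0,1)$ concentrates at zero. Thus $\Psi(\omega_0,\xi,e)\to g(\omega_0,\xi)$ uniformly in $e$.

Fix $\gamma$ so that $\min_e\Psi(\omega_0,\xi,e)>0$, and fix an integer $N\ge nr/\gamma$.

*Step (2): the choice of $B$.* For every $p\ge2\binom{2N+r}{r-1}$, there are rows $b_1^t,\dots,b_p^t$ with the following properties:

(a) $b_j^t\omega_0b_j=1$ for all $j$;

(b) no nonzero homogeneous polynomial of degree $2N+1$ vanishes at all the $b_j$;

(c) $B^tB$ commutes with $P(\omega_0)$.

Indeed, the polynomials in (b), together with zero, form a space of dimension $\binom{2N+r}{r-1}$. Choose that many points in the open set $\{b:b^t\omega_0b>0\}$ so that (b) holds, and rescale them to satisfy (a). Adjoin their images under the reflection $2P(\omega_0)-I_r$. Fill any remaining rows with vectors in $\mathcal C(\omega_0)$ satisfying (a).

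By (b), $B$ has rank $r$. We may compute $\Pi$ with $D=\mathrm{diag}(b_j^t\omega b_j)$. By (a) and (c), $Q$ is continuous at $\omega_0$ and $Q(\omega_0)=P(\omega_0)$. Continuity and compactness therefore give a neighborhood $\mathcal U$ of $\omega_0$ and a constant $c_0>0$ such that

$$E_{Z_0}[\Psi(\omega,\,Q\xi+(Q-P)Z_0,\,e)]\ge c_0 \tag{4.2}$$

for all $\omega\in\mathcal U$ and all unit vectors $e\in\mathcal C(\omega)$.

*Step (3): means with small projection only near $\omega_0$.* Let $\mathcal P\subset\mathbb R^p$ consist of the vectors $(f(b_j))_{j\le p}$, where $f$ is a homogeneous polynomial of degree $2N-1$. Let $\Gamma$ be the orthogonal projection onto $\mathcal P^\perp$. Using the Frobenius norm, put $\sigma(\omega)=\|M\Gamma\|$. We claim that

$$E[\sigma^{-\gamma};\ \omega\in\mathcal U]=\infty,\qquad \operatorname*{ess\,inf}_{\omega\notin\mathcal U}\sigma(\omega)>0. \tag{4.3}$$

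For the first claim, (a) and a geometric series give

$$\frac{b_j}{b_j^t\omega b_j}=\sum_{i=0}^{N-1}b_j\{b_j^t(\omega_0-\omega)b_j\}^i(b_j^t\omega_0b_j)^{N-1-i}+O(\|\omega-\omega_0\|^N).$$

The sum is homogeneous of degree $2N-1$ in $b_j$. Hence $B^tD^{-1}\Gamma=O(\|\omega-\omega_0\|^N)$, and (2.1) gives the same bound for $\sigma(\omega)$. Write $\omega_0=Z_*^tZ_*$ with $Z_*\in\mathbb R^{n\times r}$. Near $Z_*$, the function $\sigma^{-\gamma}$ is at least a positive multiple of $\|Z-Z_*\|^{-N\gamma}$. This is not integrable, since $N\gamma\ge nr$.

For the second claim, note that $D$ is positive definite almost surely. Suppose that $\sigma(\omega_i)\to0$ along a sequence with positive definite $D_i$. Passing to a subsequence, let $\omega_i\to\omega_*$, where $\mathrm{tr}\,\omega_*=1$. It suffices to show that $\omega_*=\omega_0$.

Choose $v_i\in\mathcal C(\omega_i)$ so that $u_i=D_i^{-1}Bv_i$ has length one. By (2.1), $\Pi_i^tu_i=u_i$. Hence
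$$\Gamma u_i=(BM_i\Gamma)^tu_i\to0.$$
Along a further subsequence, $u_i$ tends to a unit vector $(f(b_j))_j\in\mathcal P$, and $v_i=B^+D_iu_i$ tends to some $v$. Taking limits in $D_iu_i=Bv_i$ and using (a) and (b) gives the polynomial identity

$$(b^t\omega_*b)f(b)=(b^tv)(b^t\omega_0b)^N .$$

The left side is nonzero. The form $b^t\omega_0b$ has rank $k\ge3$, so it is irreducible. Up to a scalar, it is therefore the only quadratic divisor of the right side. Since both traces are one, $\omega_*=\omega_0$. This proves (4.3).

*Step (4): conclusion.* Let $\zeta,\zeta'$ be independent $\mathcal N_p(0,I_p)$ vectors, independent of $(Z,Z_0)$. For $\eta>0$, put $\vartheta=\Gamma\zeta+\eta\zeta'$. Given $\omega$, the vector $M\vartheta$ is centered normal with mean square length
$$\sigma_\eta^2=\sigma^2+\eta^2\|M\|^2.$$
For fixed $\eta$ this is bounded away from zero, because $MBv=v$ on $\mathcal C(\omega)$. Furthermore,

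$$\sigma_\eta^{-\gamma}\le E[\|M\vartheta\|^{-\gamma}\mid\omega]\le C_1\sigma_\eta^{-\gamma}.$$

The lower bound is Jensen's inequality. The upper bound holds because $\gamma<1$ and the first principal component has variance at least $\sigma_\eta^2/r$.

Put $\theta=B\xi+s\vartheta$ in (4.1), average over $\vartheta$, and integrate against $\gamma s^{\gamma-1}ds$ on $(0,\infty)$. The preceding bounds justify Fubini's theorem. After division by $nr$, the result is

$$E\Big[\|M\vartheta\|^{-\gamma}\,\Psi\Big(\omega,\ Q\xi+(Q-P)Z_0,\ \frac{M\vartheta}{\|M\vartheta\|}\Big)\Big].$$

By (4.2), this is at least

$$c_0E[\sigma_\eta^{-\gamma};\ \omega\in\mathcal U]-C_2E[\sigma^{-\gamma};\ \omega\notin\mathcal U],$$

where $C_2$ does not depend on $\eta$. By (4.3) and monotone convergence, the last expression tends to infinity as $\eta\downarrow0$. Hence $\alpha>\kappa_0\beta$ for some $\theta$. □

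### 4.2 The balanced inverse

Theorem 3.2 suggests choosing the units from the column space of $S$ alone. With the notation of Lemma 2.1, let $1_J\in\mathbb R^p$ be the indicator vector of $J$, and let $\bar 1$ be the average of $1_J$ over $J\in\mathcal J$. Define

$$\Phi(x)=\log\sum_{J\in\mathcal J}|H_J|^2\exp\{(1_J-\bar1)^tx\},\qquad x\in\mathbb R^p.$$

The *balanced inverse* is $S_D^-$ with $d_j=e^{-x_j}$, where $x$ minimizes $\Phi$.

If every $k\times k$ minor of $H$ is nonzero, which holds almost surely when $r=p>n$, the Cauchy–Binet formula gives

$$\Phi(x)=\log|H^tD^{-1}H|-\frac kp\sum_jx_j. \tag{4.4}$$

The minimizer then makes all diagonal entries of $SS_D^-$ equal to $k/p$. This is the scaling of Tyler (1987), Barthe (1998) and Forster (2002), applied to the rows of $H$. For a different generalized inverse compatible with changes of units, see Uhlmann (2018).

**Theorem 4.4** *The balanced inverse is a well-defined regular selection, and it satisfies $\Delta=E[\widehat\Delta_m(F)]$. Hence $\delta_\phi$ is minimax if $\phi$ is nondecreasing and $0\le\phi\le2(k-2)/(m+2)$, and $\delta_{a_0}$ has strictly smaller risk than $X$. Moreover,*

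$$\delta_\phi(AX,ASA^t)=A\,\delta_\phi(X,S)$$

*whenever $A$ is a product of a permutation matrix and a nonsingular diagonal matrix.*

**Proof.** Let $\mathcal M$ be the span of the vectors $1_J-\bar1$. The function $\Phi$ depends only on the orthogonal projection of $x$ onto $\mathcal M$. Its Hessian is the covariance matrix of $1_J$ under positive weights, so it is strictly convex on $\mathcal M$. The vectors $1_J-\bar1$ sum to zero, so $\max_J(1_J-\bar1)^tx>0$ for every nonzero $x\in\mathcal M$. Thus $\Phi$ is coercive on $\mathcal M$ and has a unique minimizer there.

All minimizers in $\mathbb R^p$ give the same weights $w_J$ in Lemma 2.1, and hence the same $\Pi$ and $S^-$. For each of the finitely many possibilities for $\mathcal J$, the minimizer in $\mathcal M$ depends continuously on $H$. The selection is therefore Borel. Changing the basis $H$ adds a constant to $\Phi$, so $\Pi$ depends only on $\mathcal C(S)$. The statements on risk now follow from Theorem 3.2.

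For $A=\mathrm{diag}(a_j)$, replacing $H$ by $AH$ shifts the minimizers by $(-\log a_j^2)_j$. This replaces $D$ by $ADA$, and so $(ASA)^-=A^{-1}S^-A^{-1}$. The construction also commutes with permutations. These two facts give the equivariance. □

The Moore–Penrose and balanced estimators have the same minimax interval, but their gains over $X$ can be of different orders.

**Proposition 4.1** *Let $r=p$, $n\to\infty$ and $p/n\to c\in(1,\infty)$.*

(1) *Fix $b\ge0$. For the balanced inverse, any sequence of diagonal positive definite $\Sigma$, and any means with $\theta^t\Sigma^{-1}\theta\le bp$,*
$$\liminf\ \frac{p-R(\delta_{a_0})}{n}\ge\frac1{1+b}.$$

(2) *For the Moore–Penrose inverse and $\theta=0$, the infimum of $p-R(\delta_{a_0})$ over diagonal positive definite $\Sigma$ is at most $(n-2)/(p-n+3)$, which stays bounded.*

**Proof.** For both selections, $p-R(\delta_{a_0})=(n-2)^2\beta/(m+2)$. By Lemma 3.1(ii), $\beta=mE\|V\|^{-2}$.

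For (1), equivariance allows us to take $B=I_p$. The rows of $H=Y^t$ are then $p$ independent $\mathcal N_n(0,I_n)$ vectors. Lemma 2.2 of Zhang, Cheng and Singer (2016) states that, for such vectors and $n/p\to1/c\in(0,1)$, the weights $d_j^{-1}$ minimizing (4.4), normalized to have average one, satisfy $\max_j|d_j^{-1}-1|\to0$ almost surely.

By (2.1), $\Pi-P\to0$ in operator norm. The ratio $\|PX\|^2/\|X\|^2$ has the beta distribution with parameters $n/2$ and $(p-n)/2$, and $\|X\|^2\le p\{1+b+o_P(1)\}$. Hence $\|V\|^2\le n\{1+b+o_P(1)\}$, and Fatou's lemma proves (1).

For (2), apply Lemma 2.3 with $B^{(\eta)}=\mathrm{diag}(I_n,\eta I_{p-n})$. It gives $\beta\to E[\chi^2_1]\,E[1/\chi^2_n]=1/(n-2)$. □

## 5 Remarks

For $r\le n$, Tsukuma and Kubokawa (2014) use the scalar form $\{1-\phi(F)/F\}X$, which has the same risk as (1.3) when $S^-=S^+$. With other inverses, the projection in (1.3) is needed.

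To see this, let $r\le n$ and $p=r+1$. Let $B$ have rows $e_1^t,\dots,e_r^t,2e_1^t$, and put $\theta=s(1,0,\dots,0,-2)^t$. For the standardized inverse, $B^tD^{-1}\theta=0$, so $F=Z_0^tW^{-1}Z_0$ does not depend on $s$. On the other hand, $B^+\theta=-3se_1/5$. The risk of $(1-a/F)X$ is therefore unbounded for every $a\ne0$.

Three questions are not settled here. Theorems 3.1 and 4.1 place $\kappa_{\rm st}(n,r,p)$ between $n+r+1$ and $nr+2$, but its exact value for finite $p$ is not determined. When $r=p\ge3n-5$, standardization shortens the minimax interval, but we do not know whether $a_0$ remains inside it. Finally, the necessity in Theorem 3.2 is proved only for regular selections, a class that contains all diagonally weighted selections by Lemma 2.1.

## References

[1] Baranchik, A.J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution, *Ann. Math. Statist.*, **41**, 642–645.

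[2] Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality, *Invent. Math.*, **134**, 335–361.

[3] Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.*, **139**, 165–170.

[4] Chételat, D. and Wells, M.T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$, *Ann. Statist.*, **40**, 3137–3160.

[5] Foroushani, A.A. and Nkurunziza, S. (2023). A note on improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$, arXiv:2311.13140.

[6] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity, *J. Comput. System Sci.*, **65**, 612–625.

[7] James, W. and Stein, C. (1961). Estimation with quadratic loss, *Proc. Fourth Berkeley Symp. Math. Statist. Probab.*, **1**, 361–379.

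[8] Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*, Wiley, New York.

[9] Perlman, M.D. and Chaudhuri, S. (2012). Reversing the Stein effect, *Statist. Sci.*, **27**, 135–143.

[10] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.

[11] Tsukuma, H. and Kubokawa, T. (2014). Estimation of the mean vector in a singular multivariate normal distribution, Discussion Paper CIRJE-F-930, The University of Tokyo.

[12] Tyler, D.E. (1987). A distribution-free M-estimator of multivariate scatter, *Ann. Statist.*, **15**, 234–251.

[13] Uhlmann, J. (2018). A generalized matrix inverse that is consistent with respect to diagonal transformations, *SIAM J. Matrix Anal. Appl.*, **39**, 781–800.

[14] Zhang, T., Cheng, X. and Singer, A. (2016). Marčenko–Pastur law for Tyler's M-estimator, *J. Multivariate Anal.*, **149**, 114–123. Lemma numbering follows arXiv:1401.3424.
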